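# A Short Proof of the Complexity of Exhaustive Solutions to the Test Sequencing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a doctor may order up to $n$ costly and arbitrarily dependent tests, one at a time, before treating a patient, and that each test has at most $c$ results. For fixed numbers of treatments, disorder states and results, Liu and Shachter (2015) showed that a decision circuit of size $O(n(c+1)^{n-1})$ finds an optimal strategy. They also showed that this is optimal among methods that examine the entire policy space, that is, compare every remaining test after every possible set of observations. We give a short proof of both bounds. When all testing costs are charged at the time of treatment, the testing part of the circuit becomes the incidence graph of the points and lines of a grid, and both bounds follow from counting the lines. Separately, we prove the same lower bound for deterministic algorithms that must find a best option after every set of observations and learn about the instance only by comparing options for a common set.

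## 1 INTRODUCTION

Suppose that a doctor has $n$ tests that might clarify a patient's condition. Each result can change which test is worth ordering next, and whether it is time to treat. Liu and Shachter (2015, Theorems 5 and 6) determined the cost of solving this problem exhaustively. For fixed numbers of treatments, disorder states and test results $c$, a decision circuit solves it in time $O(n(c+1)^{n-1})$, and every algorithm that examines the entire policy space takes time $\Omega(n(c+1)^{n-1})$. Their proof groups the decision nodes by the number of tests performed, divides the arcs at each node into three classes, and evaluates a binomial sum for each class. This paper gives a simpler proof.

Dynamic programming over sets of observations is classical, as are running times of this order. It was used to convert decision tables into trees by Schumacher and Sevcik (1976) and Lew (1978); see Moret (1982) for a survey. Guijarro et al. (1999) used it to optimize Boolean decision trees in time $O(n3^n)$. For diagnosis, Bayer-Zubek and Dietterich (2005) and Chen and Al Kontar (2025) give Bellman recursions on the same states, with a cost and a conditional distribution for every testing step. Decision circuits are due to Bhattacharjya and Shachter (2007). Like Liu and Shachter, we use unnormalized values and marginalize one test at a time.

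Our simplification is to attach neither a cost nor a probability to a testing step. A strategy partitions the possible results into cells, and each cell determines which tests were paid for. The value of a strategy is therefore a sum of cell scores, as in the optimization of recursive partitions by Donoho (1997), and ordering a test becomes a plain sum along a line of a grid. One count then gives both bounds. The proof needs no grouping by depth, no binomial identities, no conditional distributions given the observations, and no separate handling of impossible observations.

Section 2 defines the problem. Section 3 contains the whole proof, including the correctness of the circuit. Section 4, which that proof does not use, shows that an algorithm restricted to comparing options cannot save any of the comparisons.

## 2 NOTATION AND FRAMEWORK

In the *general test sequencing problem*, the disorder $D\in\{1,\dots,b\}$ and the test results $\mathbf R\in\{1,\dots,c\}^n$ have arbitrary distributions $\Pr\{D\}$ and $\Pr\{\mathbf R\mid D\}$. A test with fewer than $c$ results is padded with results of probability zero. Test $i$ costs $C_i>0$, and treatment $t\in\{1,\dots,a\}$ has expected value $v(d,t)$ when $D=d$. The doctor maximizes the expected *net value*, which is the value of the treatment less the cost of all tests performed.

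A *state* is a point $s$ of the grid $\{0,1,\dots,c\}^n$. Here $s_i$ is the observed result of test $i$, or $s_i=0$ if that test has not been performed, in which case it is *open*. Observing result $r$ of an open test $i$ leads to $s+re_i$, where $e_i$ is the $i$th unit vector. A state with no open test is *complete*. Table 1 defines the quantities attached to a state.

| Symbol | Definition |
|---|---|
| $[s]$ | event that $\mathbf R$ agrees with the nonzero entries of $s$ |
| $p(s)$ | probability of $[s]$ |
| $w_t(s)$ | $\mathrm E[v(D,t)\,\mathbf 1_{[s]}]$ |
| $K(s)$ | total cost of the tests performed in $s$ |

Table 1: **Quantities attached to a state**

A *strategy from $s$* is either a treatment, or an open test $i$ together with a strategy from each of $s+e_i,\dots,s+ce_i$. It is thus a tree, and each leaf consists of a state and a treatment.

A *decision circuit* is a rooted acyclic graph of sum, product and max nodes. Its leaves are constants and assessed parameters, with costs entered as $-C_i$. Its complexity is its number of arcs, which measures the time for one evaluation at unit cost per operation.

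An algorithm *examines the entire policy space* if, at every state, it compares the net expected value of every open test with another option, spending at least one step on each pair of a state and an open test. This is the sense in which Liu and Shachter (2015, Section 5.3) prove their lower bound: these pairs are exactly what they count.

## 3 DECISION CIRCUIT SOLUTION

In this section we derive the circuit and then obtain both bounds from its shape.

### 3.1 FORMULATION WITH COSTS CHARGED AT TREATMENT

Give a leaf with state $\ell$ and treatment $t$ the *score* $w_t(\ell)-K(\ell)p(\ell)$, and give a strategy the sum of the scores of its leaves. For a strategy from $s$, the events $[\ell]$ partition $[s]$, so its score is $\mathrm E[(\text{net value})\,\mathbf 1_{[s]}]$.

Let $F(s)$ be the greatest score of a strategy from $s$. The $c$ strategies following a test can be chosen independently, and their scores add. Hence the best scores for stopping and for ordering test $i$ are

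$$G(s)=\max_{1\le t\le a}w_t(s)-K(s)p(s),\qquad Q(s,i)=\sum_{r=1}^{c}F(s+re_i), \tag{1}$$

and

$$F(s)=\max\bigl(\{G(s)\}\cup\{Q(s,i): i\text{ open at }s\}\bigr). \tag{2}$$

To compute $G$, put $v(d,0)=1$, so that $w_0=p$. For $t=0,\dots,a$,

$$w_t(s)=\begin{cases}\sum_{d=1}^{b}\Pr\{D=d\}\Pr\{\mathbf R=s\mid D=d\}\,v(d,t)&\text{if $s$ is complete,}\\[4pt] \sum_{r=1}^{c}w_t(s+re_i)&\text{if $i$ is the first open test at $s$.}\end{cases} \tag{3}$$

Finally, $K(\mathbf 0)=0$, and every other $-K(s)$ is obtained by one addition from a state with one result erased. The formulas for $F$ and $w_t$ recur only to states with more results, so together these formulas define a decision circuit.

**Proposition 1.** *The root $F(\mathbf 0)$ of this circuit is the optimal expected net value. The maximizers in (1) and (2) give an optimal choice at every state of positive probability.*

### 3.2 THE COMPLEXITY OF THE CIRCUIT

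A *line* of the grid is a set of $c+1$ states obtained by varying one coordinate and fixing the other $n-1$. There are

$$n(c+1)^{n-1} \tag{4}$$

lines. Each has the form $\{s,s+e_i,\dots,s+ce_i\}$ for exactly one pair of a state $s$ and an open test $i$.

The node $Q(s,i)$ has one arc for each point of its line, since it feeds $F(s)$ and is fed by $F$ at the other $c$ points. The testing part of the circuit is therefore the incidence graph of points and lines, with $n(c+1)^n$ arcs. The remaining formulas use $O(ac)$ arcs per state, and another $O(ab)$ per complete state. This proves the upper bound.

**Theorem 1.** *The general test sequencing problem is solved exactly by a decision circuit with*

$$n(c+1)^n+O\bigl(ac(c+1)^n+abc^n\bigr)$$

*arcs, where the implied constant is absolute. For fixed $a$, $b$ and $c$, its complexity is $O(n(c+1)^{n-1})$.*

An algorithm that examines the entire policy space spends a step on every pair $(s,i)$, that is, on every line. The circuit is such an algorithm, because (2) compares all the options at $s$, each scaled by the common factor $p(s)$. Thus (4) also proves the lower bound.

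**Theorem 2.** *Every algorithm for the general test sequencing problem that examines the entire policy space takes at least $n(c+1)^{n-1}$ steps. For fixed $a$, $b$ and $c$, the decision circuit attains this bound up to a constant factor.*

## 4 A LOWER BOUND FOR COMPARISON ALGORITHMS

Theorem 2, like the original, assumes that every pair is examined. Values at different states are related, so one might hope to infer some comparisons from others. In this section we show that this cannot reduce their number in the worst case.

The *options* at $s$ are stopping, with value $G(s)$, and the open tests, with values $Q(s,i)$. Stopping counts as a single option. A *comparison algorithm* is deterministic, knows $a,b,c,n$, and learns about the instance only by comparing the values of two options at a common state. It must name an optimal option at every state.

Call the ranking at a state *standard* if it is strict, with stopping first and the open tests following in order of increasing index.

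**Proposition 2.** *Let $a,b,c\ge2$. There is an instance $I_0$ in which every ranking is standard. For each state $s$ and open test $i$, there is an instance $I_{s,i}$ with the same rankings, except that test $i$ moves strictly to the top at $s$. All states have positive probability in these instances.*

*Proof.* We use two treatments, with $w_1=0$, and write $w=w_2$. Any positive $p$ and real $w$ on the complete states can be realized up to a common positive factor, which does not affect rankings. To do so, choose $B>\max_x|w(x)|/p(x)$ and set $v(d,1)=0$, $v(1,2)=B$ and $v(2,2)=-B$. Then make $\Pr\{D=d,\mathbf R=x\}$ proportional to $p(x)+w(x)/B$ for $d=1$ and to $p(x)-w(x)/B$ for $d=2$. Any further treatments copy treatment 1, and any further disorder states have probability zero.

Let $C_j=cn+j$. Taking $w=0$ and any positive $p$ gives $I_0$.

For $I_{s,i}$, let $N$ be the set of tests open at $s$, and let $M=C_i+\tfrac12$. A *completion* of a state is a complete state extending it. For $A\subseteq N$, let $x_A$ be the completion of $s$ with result 2 on $A$ and result 1 on $N\setminus A$. On the completions of $s$, put $p=c^{-|N|}$ and

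$$w(x_\emptyset)=M,\qquad w(x_N)=-M,\qquad w(x_{N\setminus\{k\}})=-n\quad(k\in N\setminus\{i\}),$$

with $w=0$ on the rest. On all other complete states, put $p=M+1$ and $w=-M$.

At each state $z$, remove the sunk cost by adding $K(z)p(z)$ to every option. Stopping is then worth $S(z)=\max\{0,w(z)\}$. Test $j$ is worth $H(z,j)-C_jp(z)$, where $H(z,j)$ is the sum of the best worths at the states $z+re_j$. Since one can always stop, and costs are positive,

$$S(z)\le\sum_{r=1}^{c} S(z+re_j)\le H(z,j)\le w^+(z)\le M,$$

where $w^+(z)$ is the sum of the positive values of $w$ on the completions of $z$. There are four cases.

1. *$z$ does not extend $s$.* Some completion of $z$ is not a completion of $s$, so $S(z)=0$ and $p(z)>M$. The worth of test $j$ lies in $[-C_jp(z),\,-(C_j-1)p(z))$. These intervals are negative, disjoint and decreasing in $j$, so the ranking is standard.

2. *$z=s+e_k$ with $k\in N\setminus\{i\}$.* The only completions with nonzero $w$ are $x_\emptyset$ and $x_{N\setminus\{k\}}$, and every open test separates them. Hence $S(z)=M-n$ and $H(z,j)=M$. Since $C_jp(z)=C_j/c>n$, the ranking is standard.

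3. *$z$ is any other proper extension of $s$.* If $x_\emptyset$ completes $z$, then $z$ records result 1 for test $i$ or for two tests in $N$. Either condition excludes every completion with negative $w$. If $x_\emptyset$ does not complete $z$, no completion has positive $w$. In both cases $S(z)=w^+(z)=H(z,j)$, so the ranking is standard.

4. *$z=s$.* Here $S(s)=0$ and $p(s)=1$. Stopping is optimal after any one test, by cases 2 and 3, so $H(s,i)=M$ and $H(s,k)=M-n$ for $k\ne i$. Test $i$ is therefore worth $\tfrac12$. Any other open test $k$ is worth $i-k-n+\tfrac12$, which is negative and decreasing in $k$. □

We now apply the usual argument for finding a maximum, that every rejected candidate must lose a comparison (Knuth, 1998, Section 5.3.3). Run a comparison algorithm on $I_0$. If test $i$ never loses a comparison at $s$, the algorithm receives the same answers on $I_{s,i}$, where it wrongly chooses to stop at $s$. So every pair $(s,i)$ must lose, and each comparison has only one loser. Conversely, evaluating (2) takes exactly one comparison per pair.

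**Theorem 3.** *For $a,b,c\ge2$, the least worst-case number of comparisons made by a comparison algorithm is exactly $n(c+1)^{n-1}$.*

## 5 CONCLUSIONS

Charging for tests at the time of treatment reduces the testing part of the circuit to one max node for each point of a grid and one sum node for each line. Both bounds of Liu and Shachter then follow from the number of lines. The circuit is also slightly smaller: for fixed $a$, $b$ and $c$, the coefficient of $n(c+1)^{n-1}$ in the arc count is $c+1$, compared with $c+3$ in theirs.

Theorem 2 concerns exhaustive algorithms, as the original does, and Theorem 3 concerns comparison algorithms. Neither is a lower bound for unrestricted algorithms. In particular, they do not apply to search methods that use numerical bounds to discard states (Martelli and Montanari, 1978; Bayer-Zubek and Dietterich, 2005).
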